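\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[letterpaper]{geometry}
\usepackage{hyperref}

\newcommand{\G}{\mathscr G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{utheorem}{Theorem}
\renewcommand{\theutheorem}{\Alph{utheorem}}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{The Khinchin--Kahane exponent of nilpotent metric groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Rademacher products, that is, products of independent random
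variables each uniform on two points, in a group with a bi-invariant
metric. In a Banach space, the $L^q$ norm of such a sum is at most
$C\sqrt q$ times its $L^1$ norm. In a general metric group, the
Hoffmann-J{\o}rgensen inequality gives the order $q/\log q$. We show that
over all metric groups that are nilpotent of class at most $s$, where
$s\ge2$, the best constant has order $q^{s/(s+2)}$, up to a power of
$\log q$. The upper bound depends only on $q$ and $s$, and the lower bound
already holds for finite metabelian groups. As a consequence, almost
surely bounded Rademacher products in class $s$ have exponential moments
of every order below $1+2/s$, and this threshold cannot be raised. In
particular, Kwapie\'n's Gaussian integrability theorem fails in class
three.
\end{abstract}
\maketitle

\section{Introduction and main results}

Khare and Rajaratnam \cite{KR1,KR2,KR3} have shown that several
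inequalities of probability in Banach spaces require only a multiplication
and an invariant metric. In this paper we show that for the
Khinchin--Kahane inequality, the growth of the best constant depends on
how far the multiplication is from being commutative, and we compute the
growth exponent for each nilpotency class. We work in the following
setting.

\begin{definition}
A \emph{metric (semi)group} is a (semi)group $\G$ with a metric $d$ such
that
\[ d(ca,cb)=d(a,b)=d(ac,bc)\qquad\forall a,b,c\in\G. \]
In a metric group we write $|g|:=d(1,g)$. The lower central series of a
group is given by $\G_1:=\G$ and $\G_{k+1}:=[\G_k,\G]$. The group is
\emph{nilpotent of class at most $s$} if $\G_{s+1}$ is trivial, and
\emph{metabelian} if $\G_2$ is abelian.
\end{definition}

Let $\eps_1,\eps_2,\dots$ be independent fair signs. Fix elements $z$ and
$g_i(1),g_i(-1)$ of $\G$, and define
\begin{equation}\label{Edef}
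S_n:=g_1(\eps_1)g_2(\eps_2)\cdots g_n(\eps_n),\qquad
U_n:=\max_{1\le k\le n}d(z,S_k).
\end{equation}
We call $S_n$ a \emph{Rademacher product}. It is \emph{symmetric} if
$g_i(\pm1)=g_i^{\pm1}$ for some $g_i\in\G$. Let $Y$ be either $d(z,S_n)$
or $U_n$. We ask three related questions:
(a)~how quickly do the tails of $Y$ decay beyond its typical size;
(b)~how large can $\E[Y^q]^{1/q}/\E[Y]$ be; and
(c)~which exponential moments does a bounded infinite product have?
The answers should be uniform in $n$, in the factors, and in the metric.

\subsection{Motivations}

In a Banach space, Kahane \cite{Ka} proved that the ratio in (b) is
bounded in terms of $q$ alone. Kwapie\'n \cite{Kw} found the optimal order
$\sqrt q$, and showed that a convergent Rademacher series $S$ satisfies
$\E\exp(\|S\|^2)<\infty$; see also \cite[Chapter 4]{LT}. A version of
Kahane's inequality for abelian metric groups appears in \cite{KR3}. That
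paper also transfers Banach space results to abelian groups with
$|g^k|=k|g|$ for all $k\ge1$. No such transfer is available for
non-abelian groups, since this homogeneity forces commutativity \cite{Po}.

At the other extreme, the Hoffmann-J{\o}rgensen inequality holds in every
metric semigroup \cite{KR1}. The quantile estimates derived from it in
\cite[Section 3]{KR2}, following Hitczenko and Montgomery-Smith \cite{HM},
give for $z=1$ and $q\ge3$:
\begin{equation}\label{Ehj}
\E[U_n^q]^{1/q}\le C\,\frac{q}{\log q}\,\E[U_n].
\end{equation}
This is the order seen in Poisson tails. The argument uses only that the
factors are independent and bounded by a multiple of $\E[U_n]$.

Nilpotent groups are a natural place to look between these two rates.
Concentration for random walks on a given group of polynomial growth has
been studied recently by Brieussel, Tessera and Zheng \cite{BTZ}. Here the
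group, its rank and its metric may all vary with $n$ and $q$. A Rademacher
product in class $s$ is a polynomial of degree $s$ in the signs, in the
sense of Leibman \cite{Le}. Borell's theory of vector-valued chaos
\cite{Bor} then suggests the order $q^{s/2}$, but this is weaker than
\eqref{Ehj} for every $s\ge2$. We know of no earlier improvement of
\eqref{Ehj} that is uniform over a nilpotency class $s\ge2$.

\subsection{Organization and results}

The \textbf{first} main result is an upper bound. It is proved in
Section~\ref{Supper}, using algebraic tools developed in
Section~\ref{Salg}.

\begin{utheorem}\label{Tupper}
For each integer $s\ge2$ there is a constant $C_s$ with the following
property. Set
\[ \Psi_s(q):=C_s\,q^{s/(s+2)}(\log q)^{s+3}. \]
Suppose $\G$ is a metric group that is nilpotent of class at most $s$.
Let $S_n$ be a Rademacher product in $\G$, let $Y$ be $d(z,S_n)$ or $U_n$,
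and let $q\ge3$. Then for all $t>0$,
\[ \PP(Y>t)\le 1/8\quad\Longrightarrow\quad
\PP\bigl(Y>\Psi_s(q)\,t\bigr)\le e^{-q}. \]
Moreover, $\E[Y^q]^{1/q}\le\Psi_s(q)\,\E[Y]$.
\end{utheorem}

The \textbf{second} result, proved in Section~\ref{Slower}, shows that the
exponent is the correct one.

\begin{utheorem}\label{Tlower}
Let $s\ge2$ be an integer, let $q\ge s$, and set
$\lambda:=(q/s)^{s/(s+2)}$. There exist a finite metabelian metric group
of class at most $s$, and a symmetric Rademacher product in it with
$n\le4q$ factors, such that for $z=1$,
\[ \E[U_n]\le3\qquad\text{and}\qquad |g_1g_2\cdots g_n|\ge\lambda/4. \]
Hence $\E[Y^q]^{1/q}\ge(\lambda/192)\,\E[Y]>0$, both for $Y=|S_n|$ and for
$Y=U_n$.
\end{utheorem}

Thus for fixed $s\ge2$, the best Khinchin--Kahane constant in class $s$ is
$q^{s/(s+2)+o(1)}$ as $q\to\infty$. The exponents for $s=2,3,4,5,\dots$
are
\[ \tfrac12,\quad \tfrac35,\quad \tfrac23,\quad \tfrac57,\quad\dots \]
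So the Banach space exponent persists in class two and is lost in class
three. Taking $s=\lceil\log q\rceil$ in Theorem~\ref{Tlower} shows that
finite metabelian groups already attain the order in \eqref{Ehj}. We do
not determine the logarithmic factor in Theorem~\ref{Tupper}. In
particular, we leave open whether the order in class two is exactly
$\sqrt q$.

The two theorems together answer question (c). This is also shown in
Section~\ref{Slower}.

\begin{utheorem}\label{Tint}
Let $s\ge2$ be an integer.
\begin{enumerate}
\item Consider an infinite Rademacher product in a metric group that is
nilpotent of class at most $s$. If $U:=\sup_nU_n<\infty$ almost surely,
then $\E\exp(U^\beta)<\infty$ for all $0<\beta<1+2/s$.

\item Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with
$\psi(t)/t^{1+2/s}\to\infty$ as $t\to\infty$. There exist a complete
separable metric group of class at most $s$, and a symmetric Rademacher
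product in it, converging almost surely to a limit $S$ with
$\E\exp\psi(|S|)=\infty$.
\end{enumerate}
\end{utheorem}

Informally, the exponent arises as follows. A deviation of probability
$e^{-q}$ can be split into $m$ consecutive deviations, each of probability
$e^{-q/m}$. In a nilpotent metric group, $m$ bounded factors may be
treated as commuting at a total cost of order $m$. Each piece is a
polynomial of degree $s$, and so is a combination of typical pieces with
total coefficient about $(q/m)^{s/2}$. We show that all $m$ pieces can be
produced simultaneously, so that the two costs add instead of multiplying.
Finally,
\[ \min_m\bigl(m+(q/m)^{s/2}\bigr)\approx q^{s/(s+2)}. \]
The lower bound shows that one of the two costs must always be paid.

Our use of hypercontractivity goes back to Borell \cite{Bor}. The idea of
writing a random vector in terms of a few dependent copies of a standard
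one is central to the work of Song \cite{So} and Hua--Song--Tudose
\cite{HST} on Talagrand's convexity problem. We do not use their results.
The main analytic input is the following.

\begin{theorem}[Bonami, \cite{Bon}]\label{Tbonami}
For $f:\{\pm1\}^n\to\mathbb R$ and $\rho\in[-1,1]$, let
$T_\rho f(x):=\E f(x_1\xi_1,\dots,x_n\xi_n)$, where the $\xi_i$ are
independent signs of mean $\rho$. Then for the uniform measure and all
$L\ge1$,
\[ \|T_\rho f\|_L\le\|f\|_{1+\rho^2(L-1)}. \]
\end{theorem}

\section{Short words in nilpotent metric groups}\label{Salg}

From now on, $C$ denotes a constant that depends only on $s$ and may
change from line to line. Intervals are intervals of integers. For
$x\in\{\pm1\}^n$ and $I=(i,j]\subset(0,n]$, set
\[ F_I(x):=g_{i+1}(x_{i+1})\cdots g_j(x_j),\qquad F:=F_{(0,n]}, \]
where an empty product equals $1$. Thus $S_n=F(\eps)$. The function
$|\cdot|$ is subadditive, and is invariant under inversion and
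conjugation.

\begin{remark}
Theorem~\ref{Tupper} also covers every metric semigroup that is
algebraically a subsemigroup of a nilpotent group of class at most $s$.
Such a group has no free subsemigroup of rank two. Hence any two elements
of the semigroup have a common right multiple, and the quotients $ab^{-1}$
form a group. Passing to common multiples shows that $|ab^{-1}|:=d(a,b)$
is well defined and subadditive. It is conjugation invariant because
$c(ab^{-1})c^{-1}=(ca)(cb)^{-1}$.
\end{remark}

\subsection{Commutators and polynomial maps}

We begin with two standard facts, and include their short proofs. The
first is the usual bound on commutator width in nilpotent groups; see
\cite[Chapter 1]{Se}.

\begin{lemma}\label{Lcomm}
Suppose a metric group $\Lambda$ of class at most $s$ is generated by
$y_1,\dots,y_N$, with $|y_i|\le1$ for all $i$. Then $|g|\le2sN$ for every
$g\in[\Lambda,\Lambda]$.
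\end{lemma}

\begin{proof}
The commutator induces a bi-additive map
$\Lambda_k/\Lambda_{k+1}\times\Lambda/\Lambda_2\to
\Lambda_{k+1}/\Lambda_{k+2}$, whose image generates the target. So every
element of $\Lambda_{k+1}$ is congruent modulo $\Lambda_{k+2}$ to
$[h_1,y_1]\cdots[h_N,y_N]$ for some $h_i\in\Lambda_k$. Applying this for
$k=1,\dots,s-1$ writes $g$ as a product of at most $sN$ commutators
$[h,y_i]$. Each of these is the product of $y_i$ and a conjugate of
$y_i^{-1}$.
\end{proof}

For the second fact we use a version on the cube of the polynomial maps of
\cite{Le}.

\begin{definition}
Let $\Sigma$ be a finite set, and let $f$ map $\{\pm1\}^\Sigma$ into a
group. For $D\subset\Sigma$, let $u^D$ be $u$ with the signs in $D$
reversed, and set $\partial_Df(u):=f(u)^{-1}f(u^D)$. We say that $f$ has
\emph{degree at most $k$} if
\begin{equation}\label{Ecube}
\partial_{D_{k+1}}\cdots\partial_{D_1}f\equiv1
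\quad\text{for all pairwise disjoint }D_1,\dots,D_{k+1}\subset\Sigma.
\end{equation}
\end{definition}

At a point $u$, the left side of \eqref{Ecube} is a product of the values
of $f$ at the $2^{k+1}$ vertices obtained by reversing some of the $D_i$.
Each vertex occurs once, with exponent $\pm1$ according to the parity of
the number of sets reversed.

\begin{lemma}\label{Ldeg}
Suppose $\G$ has class at most $s$. For every interval $I$, every
$x\in\{\pm1\}^n$, and every $\pi:(0,n]\to\Sigma$, the map
$f(u):=F_I\bigl((x_iu_{\pi(i)})_i\bigr)$ has degree at most $s$.
\end{lemma}

\begin{proof}
Form the same map in the free group $\Phi$ on letters $\alpha_i,\beta_i$,
with $g_i(1)=\alpha_i$ and $g_i(-1)=\alpha_i\beta_i$. It suffices to show
that $W:=\partial_{D_{s+1}}\cdots\partial_{D_1}f(u)$ lies in $\Phi_{s+1}$.
Expand $W$ as a noncommutative power series, by replacing each letter
$\gamma$ with $1+T_\gamma$.

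Fix $k\le s+1$, and set $\beta_i=1$ whenever $\pi(i)\in D_k$. Then $f$ and
all its derivatives are unchanged on reversing $D_k$, so $W$ becomes $1$.
Hence every nonconstant monomial of the series contains some $T_{\beta_i}$
with $\pi(i)\in D_k$. As the $D_k$ are disjoint, the series has no terms
of degrees $1,\dots,s$. By Magnus's theorem \cite[Chapter 5]{MKS}, this is
equivalent to $W\in\Phi_{s+1}$.
\end{proof}

\subsection{Extrapolation from few points}

Suppose $|\Sigma|$ is even. The \emph{level} of $u\in\{\pm1\}^\Sigma$ is
the integer $\frac12\sum_\sigma u_\sigma$. We call $u$ \emph{central} if
its level lies in $[0,s]$. The next result recovers a polynomial map at
$\mathbf 1=(1,\dots,1)$ from its central values. The coefficients have the
size expected in degree $s$. The important feature, in view of
Lemma~\ref{Lcomm}, is that very few distinct points are used.

\begin{prop}\label{Pextra}
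Let $K\ge2$ be a power of two and let $|\Sigma|=2K$. There exist a set
$\mathcal U$ of at most $C(\log K)^s$ central points, and integers
$(c_u)_{u\in\mathcal U}$ with $\sum c_u=1$ and $\sum|c_u|\le CK^s$, with
the following property. If $f$ has degree at most $s$ and $H$ is the group
generated by $f(\mathcal U)$, then
\[ f(\mathbf 1)\in H,\qquad
f(\mathbf 1)\equiv\prod_{u\in\mathcal U}f(u)^{c_u}\pmod{[H,H]}. \]
\end{prop}

\begin{proof}
Say that $p\in\Z^{\mathcal U}$ \emph{expresses} an element $g$ if $g\in H$
and $g\equiv\prod f(u)^{p_u}$ modulo $[H,H]$. This remains true when
$\mathcal U$ is enlarged. Let
$\mathcal E:=\{j2^l:0\le j\le2s,\ l\ge0\}$. We prove the following claim
by induction on $k=0,\dots,s$.\medskip

\emph{Let $|\Sigma|$ be any even number, and let $v$ have level
$t\in\mathcal E$. There exist a set $\mathcal U$ of at most
$C\log^k(t+2)$ central points, and $p\in\Z^{\mathcal U}$ with
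$\|p\|_1\le C(t+1)^k$, such that $p$ expresses $f(v)$ for every $f$ of
degree at most $k$.}\medskip

The proposition is the case $k=s$, $v=\mathbf 1$, $t=K$. The identity
$\sum c_u=1$ then follows by taking $f$ to be a nonzero constant in $\Z$.

If $k=0$ then $f$ is constant, and one point of level $0$ suffices. Let
$k\ge1$. If $t\le s$, take $\mathcal U=\{v\}$. Otherwise write
$t=j_*2^{l_*}$ with $s<j_*\le2s$. For $0\le i\le t$ fix a point $v_i$ of
level $i$, with $v_t=v$. We start with $\mathcal U=\{v_0,\dots,v_k\}$ and
enlarge it as we go. None of our choices will depend on $f$.\smallskip

\emph{Comparing points of one level.}
Suppose $v'$ has level $i\in\mathcal E$, where $i\le t$. Let $D$ be the
set on which $v'$ and $v_i$ differ. Then $v_i$ sums to zero on $D$, so
$|D|$ is even. The map
\[ y\longmapsto f(y,v_i|_D)^{-1}f(y,-v_i|_D),\qquad
y\in\{\pm1\}^{\Sigma\setminus D}, \]
has degree at most $k-1$, and both points $(y,\pm v_i|_D)$ have the same
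level as $y$. Apply the induction hypothesis at
$y=v_i|_{\Sigma\setminus D}$. After adding at most $C\log^{k-1}(t+2)$
central points to $\mathcal U$, we can express $f(v_i)^{-1}f(v')$ by a
vector of $\ell_1$ norm at most $C(i+1)^{k-1}$.\smallskip

\emph{Doubling the level.}
For $l=0,\dots,l_*$ we construct vectors $p_l(j)$ expressing
$f(v_{j2^l})$. Here $0\le j\le2s$ if $l<l_*$, and $0\le j\le j_*$ if
$l=l_*$. In both cases $j2^l\le t$. For $j\le k$, let $p_0(j)$ be the
indicator of $v_j$, and let $p_l(j):=p_{l-1}(2j)$ if $l\ge1$.

For $j>k$ we proceed in increasing order of $j$. Since
$|\Sigma|/2\ge t\ge j2^l$, there are $k+1$ disjoint sets of $2^l$
coordinates on which $v_{(j-k-1)2^l}$ equals $-1$. Apply \eqref{Ecube} at
this point with these sets. Exactly $\binom{k+1}{i}$ of the vertices have
level $(j-i)2^l$. Compare each vertex with the fixed point of its level,
as above. The values of $f$ at all vertices other than the top one then
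lie in $H$. By \eqref{Ecube} so does the value at the top vertex, and
hence so does $f(v_{j2^l})$. Reading \eqref{Ecube} modulo $[H,H]$, we
express $f(v_{j2^l})$ by a vector $p_l(j)$ satisfying
\begin{equation}\label{Ediff}
\Bigl\|\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}p_l(j-i)\Bigr\|_1
\le C2^{l(k-1)}.
\end{equation}
In all we make at most $C(l_*+1)$ comparisons, so
$|\mathcal U|\le C\log^k(t+2)$.\smallskip

\emph{Bounding the coefficients.}
Let $P_l$ be the $\mathbb R^{\mathcal U}$-valued polynomial of degree at
most $k$ with $P_l(j2^l)=p_l(j)$ for $0\le j\le k$. Its differences of
order $k+1$ vanish. Hence \eqref{Ediff} gives
$\|p_l(j)-P_l(j2^l)\|_1\le C2^{l(k-1)}$ whenever $p_l(j)$ is defined. For
$l<l_*$, it follows that $P_{l+1}-P_l$ has norm at most $C2^{l(k-1)}$ at
the nodes $0,2^{l+1},\dots,k2^{l+1}$. By Lagrange interpolation,
\[ \|P_{l+1}(t)-P_l(t)\|_1\le C2^{l(k-1)}(t/2^l)^k=C2^{-l}t^k,
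\qquad \|P_0(t)\|_1\le Ct^k. \]
Summing over $l$ yields $\|p_{l_*}(j_*)\|_1\le Ct^k$, which proves the
claim.
\end{proof}

\section{Tail estimates for Rademacher products}\label{Supper}

We now prove Theorem~\ref{Tupper}. Let $\mu$ denote the uniform measure on
$\{\pm1\}^n$. Most of the work goes into the following result.

\begin{prop}\label{Pmain}
Suppose $\G$ has class at most $s$, where $s\ge2$. Let $Q$ be a power of
two that is sufficiently large in terms of $s$. If the set
\[ \mathcal T:=\{x:\ |F_I(x)|\le1\text{ for every interval }I\} \]
has $\mu(\mathcal T)\ge1-Q^{-5}$, then
\[ \mu\bigl(|F|>CQ^{s/(s+2)}(\log Q)^{s+2}\bigr)\le2^{-Q}. \]
\end{prop}

\subsection{Planting blocks in a uniform vector}

Fix a set $E\subset\{\pm1\}^n$ with $\mu(E)>2^{-Q}$, and let $x$ be
uniformly distributed on $E$. Define
\[ Z_i:=\frac{\mu(E\mid x_1,\dots,x_i)}{\mu(E)},\qquad
\tau_j:=\min\bigl(\{i:Z_i\ge2^j\}\cup\{n\}\bigr). \]
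Then $Z_0=1$, $Z_i\le2Z_{i-1}$, and $Z_i<2^Q$. So the $\tau_j$ are
stopping times with $0=\tau_0\le\tau_1\le\dots\le\tau_Q=n$. For a power of
two $h\le Q$, the \emph{blocks of scale $h$} are the possibly empty
intervals
\[ B_{h,j}:=(\tau_{(j-1)h},\tau_{jh}],\qquad 1\le j\le Q/h. \]
They partition $(0,n]$, and $B_{2h,j}=B_{h,2j-1}\cup B_{h,2j}$.

The next lemma places the blocks of a noisy copy of $x$ inside a few
almost uniform vectors, in such a way that each block can be switched on
or off separately.

\begin{lemma}\label{Lplant}
Fix a scale $h$ and an integer $L\ge1$. Let $x,a,\xi$ be independent,
where $a$ has law $\mu$, and the $\xi_i$ are independent signs with a
common mean $\rho$ satisfying $|\rho|\le1/(3L\sqrt h)$. Set
$w:=(x_i\xi_i)_i$. Using additional independent randomness, one can define
positive integers $\kappa_1,\dots,\kappa_{Q/h}$ and vectors
$a^1,\dots,a^L\in\{\pm1\}^n$ with the following properties.
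\begin{enumerate}
\item $\PP(\kappa_j>L)=2^{-L}$ for all $j$.
\item For $1\le k\le L$ and $\eta\in\{\pm1\}^{Q/h}$, define
$\zeta^k(\eta)\in\{\pm1\}^n$ to agree on $B_{h,j}$ with
\[ \begin{cases}
w,&\text{if }\kappa_j=k\text{ and }\eta_j=1,\\
a,&\text{if }\kappa_j=k\text{ and }\eta_j=-1,\\
a^k,&\text{if }\kappa_j\ne k.
\end{cases} \]
If $\eta$ is uniform and independent of all the other variables, then the
law of $\zeta^k(\eta)$ is within total variation distance $Q2^{-L}$ of
$\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $t_j:=\tau_{jh}$ and $B_j:=B_{h,j}$. Let $\mathscr F_j$ be generated
by $t_j$ and $x_1,\dots,x_{t_j}$. To \emph{pad} a vector given on $B_j$
means to extend it to $(t_{j-1},n]$ by fresh fair signs. Until the last
paragraph of the proof, we fix $j$ and condition on $\mathscr F_{j-1}$.
Densities are taken with respect to the uniform measure on
$\{\pm1\}^{(t_{j-1},n]}$.

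Let $\vartheta$ be the nondecreasing quantile function of $t_j$. Splitting
the atoms of $t_j$ with a fresh random variable, we obtain $V_j$, uniform
on $(0,1)$, with $t_j=\vartheta(V_j)$ almost surely. Set $\kappa_j:=k$ if
$1-2^{1-k}\le V_j<1-2^{-k}$. This gives (1). Now fix $k\le L$ and let
$\sigma:=\vartheta(1-2^{-k})$. The events $\{\kappa_j=k\}$ and
$\{\kappa_j>k\}$ both have probability $2^{-k}$. On the first we have
$t_j\le\sigma$, and on the second $t_j\ge\sigma$. We will use the second
event to cancel the bias introduced on the first.

Since $t_j$ is a stopping time, the padded vector $x|_{B_j}$ has density
$Z_{t_j}/Z_{t_{j-1}}$. This density is at most $2^{h+1}$. Indeed, this is
trivial if $t_{j-1}=n$, and otherwise $Z_{t_{j-1}}\ge2^{(j-1)h}$ while
$Z_{t_j}\le2Z_{t_j-1}<2^{jh+1}$. Given also that $\kappa_j=k$, the padded
vector therefore has a density $f_0\le2^{h+1+L}$, and $f_0$ depends only
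on the coordinates in $(t_{j-1},\sigma]$. Under the same conditioning, the
padded vector $w|_{B_j}$ has density $f:=T_\rho f_0$. By
Theorem~\ref{Tbonami}, and since $\|f_0\|_1=1$,
\[ \|f\|_L\le\|f_0\|_{1+\rho^2(L-1)}\le2^{(h+1+L)\rho^2L}
\le2^{1/3}<3/2. \]
Hence $\|(f-3)_+\|_1\le3^{1-L}\|f\|_L^L\le3\cdot2^{-L}$. Redistributing
this excess mass gives a probability density $f'\le3$, depending only on
the coordinates in $(t_{j-1},\sigma]$, with $\|f-f'\|_1\le6\cdot2^{-L}$.

We now define $a^k$ on $B_j$. If $\kappa_j>k$, draw its coordinates in
$(t_{j-1},\sigma]\subset B_j$ afresh from the probability density
$(3-f')/2$. At all other coordinates, and in all other cases, let $a^k$
agree with $a$. Separating the cases $\kappa_j<k$, $\kappa_j=k$ and
$\kappa_j>k$, we find that the padded vector $\zeta^k(\eta)|_{B_j}$ has
density
\[ (1-2^{1-k})+2^{-k}\,\frac{f+1}{2}+2^{-k}\,\frac{3-f'}{2}
=1+2^{-k-1}(f-f'). \]
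Its law is thus within total variation distance $2^{-L}$ of uniform.

Finally, given $\mathscr F_j$, the restrictions of $\zeta^k(\eta)$ to
$B_j$ and to $(t_j,n]$ are independent. Indeed, the first involves only
$a|_{B_j}$, $\xi|_{B_j}$, $\eta_j$ and the fresh variables used for the
index $j$, and the second involves none of these. Suppose that, given
$\mathscr F_j$, the second restriction is always within $\delta$ of
uniform. Replacing it by padding shows that, given $\mathscr F_{j-1}$, the
restriction to $(t_{j-1},n]$ is within $\delta+2^{-L}$ of uniform.
Backward induction from $j=Q/h$ proves (2).
\end{proof}

\subsection{Sampling the blocks, and proof of Proposition~\ref{Pmain}}

Lemma~\ref{Lplant} gives access to sums of blocks with random signs,
whereas in $F(x)$ every block occurs with the sign $+1$. We pass from one
to the other by repeatedly keeping a random half of each block and
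doubling its weight.

\begin{proof}[Proof of Proposition~\ref{Pmain}]
Let $L:=6\log_2Q$. Let $b$ be the largest power of two not exceeding
$Q^{2/(s+2)}$, and let $m:=Q/b$. Since $s\ge2$ and $Q$ is large,
\[ 2\le b\le b^{s/2}\le m\le2Q^{s/(s+2)}. \]
It suffices to show that every set $E$ with $\mu(E)>2^{-Q}$ contains a
point $x$ with $|F(x)|\le CL^{s+2}m$. Take $x$ uniform on $E$, with blocks
as above, and let $a$ be independent of $x$ with law $\mu$.\medskip

\noindent\textbf{Step 1: A sampling identity.}
A \emph{move} consists of a scale $h$, a positive integer weight $N$, and
two vectors $\eta,\eta'\in\{\pm1\}^{Q/h}$. Its \emph{support} is
$J:=\{j:\eta_j\ne\eta'_j\}$. We construct a random list of moves,
independently of all other variables. For each move we specify $J$ and
$\eta|_J$. Off $J$, the vectors $\eta$ and $\eta'$ share the same fresh
fair signs.

Set $J_b:=\{1,\dots,m\}$. For $h=b/2,b/4,\dots,1$ in turn, choose fresh
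fair signs $\theta_j$ for $j\in J_{2h}$. Let $j^+:=2j$ if $\theta_j=1$,
and $j^+:=2j-1$ otherwise. Set $J_h:=\{j^+:j\in J_{2h}\}$. Record two
moves of scale $h$ and weight $b/(2h)$:
\begin{itemize}
\item one with support $\{2j-1:j\in J_{2h}\}$ and $\eta_{2j-1}=\theta_j$;
\item one with support $\{2j:j\in J_{2h}\}$ and $\eta_{2j}=-\theta_j$.
\end{itemize}
In these moves, each of $\eta$ and $\eta'$ is uniformly distributed.

Divide $\{1,\dots,Q\}$ into $m$ runs of $b$ consecutive indices. The set
$J_1$ contains one uniformly distributed index from each run,
independently between runs. Partition the runs deterministically into
$m/b$ families of $b$ runs each. For each family record a move of scale
$1$ and weight $b$, whose support $J$ is the part of $J_1$ in that family,
with $\eta|_J=1$. In such a move, the densities of $\eta$ and $\eta'$ with
respect to the uniform measure are
\[ y\longmapsto\prod_{R}\Bigl(1\pm\frac1b\sum_{j\in R}y_j\Bigr), \]
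where $R$ ranges over the runs of the family. These densities have second
moment $(1+1/b)^b\le e$.

Now suppose that elements $y_{h,j}$ of an abelian group satisfy
$y_{2h,j}=y_{h,2j-1}+y_{h,2j}$ for all $h<b$ and $j\in J_{2h}$. Then
\[ y_{2h,j}=2y_{h,j^+}+\theta_jy_{h,2j-1}-\theta_jy_{h,2j}. \]
Telescoping the sums $(b/h)\sum_{j\in J_h}y_{h,j}$ from $h=b$ down to
$h=1$ gives
\begin{equation}\label{Esample}
\sum_{j=1}^my_{b,j}=\sum_{\text{moves}}N\sum_{j\in J}\eta_j\,y_{h,j}.
\end{equation}
There are $2\log_2b+m/b\le Q$ moves. Using $s\ge2$, we also have
\begin{equation}\label{Ecount}
\sum_{\text{moves}}|J|=(2\log_2b+1)m\le Lm,\qquad
\sum_{\text{moves}}Nh^{s/2}\le b^{s/2}\log_2b+m\le Lm.
\end{equation}

\noindent\textbf{Step 2: Typical vectors.}
For each scale $h<b$, let $K_h$ be the power of two in
$[3sL\sqrt h,6sL\sqrt h)$, and let $\Sigma_h$ be a set of size $2K_h$.
Proposition~\ref{Pextra} provides a set $\mathcal U_h$ of central points
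and integers $c_{h,u}$ with
\begin{equation}\label{Ecoef}
|\mathcal U_h|\le CL^s,\qquad \sum_uc_{h,u}=1,\qquad
\sum_u|c_{h,u}|\le CL^sh^{s/2}.
\end{equation}
Choose fresh independent uniform labels $\pi_h(i)\in\Sigma_h$, and set
$w^{h,u}_i:=x_iu_{\pi_h(i)}$ for $u\in\mathcal U_h$. For fixed $h$ and
$u$, the signs $u_{\pi_h(i)}$ are independent, with a common mean in
$[0,s/K_h]$. So Lemma~\ref{Lplant} applies to $w^{h,u}$ and $a$. Denote
the resulting objects by $\kappa^{h,u}_j$ and $\zeta^{h,u,k}(\cdot)$.

Consider the vector $a$, together with the vectors $\zeta^{h,u,k}(\eta)$
and $\zeta^{h,u,k}(\eta')$ for all moves $(h,N,\eta,\eta')$, all
$u\in\mathcal U_h$, and all $k\le L$. For large $Q$ there are at most
$Q^2$ of them. If $\eta$ were uniform, $\zeta^{h,u,k}(\eta)$ would lie
outside $\mathcal T$ with probability at most $Q^{-5}+Q2^{-L}=2Q^{-5}$.
By Step~1 and the Cauchy--Schwarz inequality, each of our vectors
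therefore lies outside $\mathcal T$ with probability at most
$(2eQ^{-5})^{1/2}$. Also, there are at most $Q^2$ integers
$\kappa^{h,u}_j$, and each exceeds $L$ with probability $Q^{-6}$.

The sum of all these probabilities is less than $1$ for large $Q$. Hence
we may fix an outcome in which $x\in E$, all the vectors listed above lie
in $\mathcal T$, and all $\kappa^{h,u}_j\le L$.\medskip

\noindent\textbf{Step 3: A short word for $F(x)$.}
For each move, cut $(0,n]$ at the endpoints of the blocks $B_{h,j}$ with
$j\in J$. This gives at most $2|J|+1$ intervals $I$. Let $\Lambda$ be the
subgroup generated by the elements
\[ F_I\bigl(\zeta^{h,u,k}(\eta)\bigr),\qquad
F_I\bigl(\zeta^{h,u,k}(\eta')\bigr), \]
over all moves, all these intervals, all $u\in\mathcal U_h$, and all
$k\le L$. By \eqref{Ecount} and \eqref{Ecoef} there are at most
$CL^{s+2}m$ generators, and each has length at most $1$. By
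Lemma~\ref{Lcomm},
\begin{equation}\label{Ederived}
|g|\le CL^{s+2}m\qquad\forall g\in[\Lambda,\Lambda].
\end{equation}
Write $\langle g\rangle$ for the class of $g\in\Lambda$ in the abelian
group $\Lambda/[\Lambda,\Lambda]$, which we write additively.

Fix a move and $j\in J$, and let $B=B_{h,j}$. Taking $k=\kappa^{h,u}_j$
shows that $F_B(a)$ and $F_B(w^{h,u})$ lie in $\Lambda$, for every
$u\in\mathcal U_h$. By Lemma~\ref{Ldeg} and Proposition~\ref{Pextra},
$F_B(x)$ also lies in $\Lambda$, and
\[ y_{h,j}:=\langle F_B(x)\rangle-\langle F_B(a)\rangle
=\sum_uc_{h,u}\bigl(\langle F_B(w^{h,u})\rangle
-\langle F_B(a)\rangle\bigr). \]
The vectors $\zeta^{h,u,k}(\eta)$ and $\zeta^{h,u,k}(\eta')$ can differ
only on the blocks $B_{h,j}$ with $j\in J$ and $\kappa^{h,u}_j=k$. On such
a block one equals $w^{h,u}$ and the other equals $a$, in the order given
by $\eta_j$. Therefore
\begin{equation}\label{Emove}
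\sum_{j\in J}\eta_j\,y_{h,j}=\sum_uc_{h,u}\sum_{k=1}^L
\Bigl(\bigl\langle F(\zeta^{h,u,k}(\eta))\bigr\rangle
-\bigl\langle F(\zeta^{h,u,k}(\eta'))\bigr\rangle\Bigr).
\end{equation}

The supports of the two moves of scale $b/2$ and weight $1$ cover every
index at that scale. So $F(x),F(a)\in\Lambda$, and we may define $y_{b,j}$
by the same difference as above. The additivity needed for
\eqref{Esample} holds because $F_I$ is multiplicative over adjacent
intervals. For the same reason, the left side of \eqref{Esample} equals
$\langle F(x)\rangle-\langle F(a)\rangle$.

Substituting \eqref{Emove} into \eqref{Esample} writes
$\langle F(x)\rangle$ as an integer combination of classes
$\langle F(\zeta)\rangle$ with $\zeta\in\mathcal T$. By \eqref{Ecount} and
\eqref{Ecoef}, the absolute values of the coefficients sum to at most
\[ 1+2L\sum_{\text{moves}}N\sum_u|c_{h,u}|\le CL^{s+2}m. \]
Thus $F(x)$ is a product of at most $CL^{s+2}m$ elements of length at most
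$1$, and one element of $[\Lambda,\Lambda]$. Now \eqref{Ederived} gives
$|F(x)|\le CL^{s+2}m$.
\end{proof}

\subsection{From quantiles to tails and moments}

It remains to meet the hypothesis of Proposition~\ref{Pmain}. For this we
use the classical stopping arguments of Ottaviani and
Hoffmann-J{\o}rgensen; compare \cite[Section 2]{KR2}. Let $\eps'$ be an
independent copy of $\eps$, and set
$D_{i,j}:=d\bigl(F_{(i,j]}(\eps),F_{(i,j]}(\eps')\bigr)$.

\begin{lemma}\label{Lott}
Suppose $\G$ is any metric group and $\PP(d(z,S_n)>t)\le1/8$. Then for all
$y\ge0$ and all integers $k\ge1$,
\[ \PP\Bigl(\max_jD_{0,j}>y+2t\Bigr)\le\tfrac43\,\PP(D_{0,n}>y),\qquad
\PP\Bigl(\max_{i\le j}D_{i,j}>12kt\Bigr)\le3^{-k}. \]
\end{lemma}

\begin{proof}
By invariance of the metric, for $i\le j\le l$ each of
$D_{i,j},D_{j,l},D_{i,l}$ is at most the sum of the other two. Also
$D_{i,j}=d(F(\eps),F(\eps''))$, where $\eps''$ equals $\eps'$ on $(i,j]$
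and $\eps$ elsewhere. Hence $\PP(D_{i,j}>2t)\le1/4$. Since $D_{i-1,i}$
takes its largest value with probability at least $1/2$, we always have
$D_{i-1,i}\le2t$.

Fix $i$, and consider the first $j$ with $D_{i,j}>y+2t$. Given this time,
$D_{j,n}\le2t$ with probability at least $3/4$. Therefore
\[ \PP\Bigl(\max_{j\ge i}D_{i,j}>y+2t\Bigr)\le\tfrac43\,\PP(D_{i,n}>y). \]
This proves the first assertion. For $y=2t$ the right side is at most
$1/3$. Let $\sigma_0:=0$, and let $\sigma_{r+1}$ be the first $j$ with
$D_{\sigma_r,j}>4t$, or $\infty$ if there is none. Then
$\PP(\sigma_k<\infty)\le3^{-k}$, and $D_{\sigma_r,j}\le6t$ for
$\sigma_r\le j\le\min(\sigma_{r+1},n)$. If $\sigma_k=\infty$, it follows
that $D_{0,j}\le6kt$ for all $j$, and so $D_{i,j}\le12kt$ for all
$i\le j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tupper}]
Suppose $\PP(Y>t)\le1/8$. As $d(z,S_n)\le Y$, Lemma~\ref{Lott} applies.
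Let $Q$ be the least power of two that is at least $3q$ and is large
enough for Proposition~\ref{Pmain}. Set $k:=5\log_2Q$. By Lemma~\ref{Lott}
and Fubini's theorem, there is $o\in\{\pm1\}^n$ with
\[ \PP\Bigl(\max_Id(F_I(\eps),F_I(o))>12kt\Bigr)\le Q^{-5}. \]
Define new factors
$\widetilde g_i(\pm1):=F_{(0,i-1]}(o)\,g_i(\pm1)\,F_{(0,i]}(o)^{-1}$.
Their products telescope, and satisfy
$|\widetilde F_I(x)|=d(F_I(x),F_I(o))$. Apply Proposition~\ref{Pmain} to
these factors and the metric $d/(12kt)$. This gives
\[ \PP\bigl(d(S_n,F(o))>y\bigr)\le2^{-Q},\qquad\text{where }
y:=CtQ^{s/(s+2)}(\log Q)^{s+3}. \]
Hence $\PP(D_{0,n}>2y)\le2^{1-Q}$.

Let $Y'$ be the copy of $Y$ built from $\eps'$. Then
$Y\le Y'+\max_jD_{0,j}$. By independence and Lemma~\ref{Lott},
\[ \tfrac78\,\PP(Y>2y+3t)\le\PP\Bigl(\max_jD_{0,j}>2y+2t\Bigr)
\le\tfrac83\,2^{-Q}. \]
So $\PP(Y>2y+3t)\le4\cdot2^{-3q}\le e^{-q}$. As $Q\le Cq$, this is the
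tail estimate.

For the moments we may assume $\E[Y]>0$, and take $t:=8\,\E[Y]$. Applying
the tail estimate at $q,2q,4q,\dots$, we obtain
\[ \E[Y^q]^{1/q}\le t\Psi_s(q)
+t\sum_{i\ge0}\Psi_s(2^{i+1}q)\,e^{-2^i}\le C\Psi_s(q)\,\E[Y]. \]
Enlarging $C_s$ completes the proof.
\end{proof}

\section{Sharpness of the exponent}\label{Slower}

We now prove Theorems~\ref{Tlower} and~\ref{Tint}. The group below is a
truncation of the wreath product that appears in the Magnus embedding of a
free metabelian group. The key observation is that a relation of length
$k$ among Rademacher products forces an additive identity of degree $s$ on
all but $2k$ blocks of coordinates.

\begin{proof}[Proof of Theorem~\ref{Tlower}]
Set $m:=\lceil\lambda\rceil$, $b:=\lceil s\lambda^{2/s}\rceil$, and
$n:=mb$. Since $\lambda\ge1$,
\[ n\le4s\lambda^{1+2/s}=4q,\qquad
R:=\binom bs^{1/2}\ge(b/s)^{s/2}\ge\lambda. \]
Split $(0,n]$ into consecutive blocks $B_1,\dots,B_m$ of length $b$.
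\medskip

\noindent\textbf{Step 1: The group.}
Fix a prime $p>(m+1)R^2$. Let $V:=\mathbb F_p^n$, with standard basis
$e_1,\dots,e_n$. Let $M$ be the dual of the space of polynomials over
$\mathbb F_p$ in $n$ variables of degree at most $s-1$. Write
$\delta_y\in M$ for evaluation at $y\in V$. The group $V$ acts on $M$ by
$(v\cdot\phi)(P):=\phi(P(\cdot+v))$, and on $M^n$ coordinatewise. Define
\[ \G:=M^n\rtimes V,\qquad
(\phi,v)(\phi',v'):=(\phi+v\cdot\phi',\,v+v'). \]
This group is finite and metabelian. For $k\ge1$, its subgroup $\G_{k+1}$
is spanned by the elements $(v_1-1)\cdots(v_k-1)\phi$ of $M^n$. Since $s$
successive differences annihilate a polynomial of degree at most $s-1$,
the class of $\G$ is at most $s$.

Let $g_i:=(\phi,e_i)$, where $\phi$ has $\delta_0$ in position $i$ and $0$
elsewhere. For $x\in\{0,\pm1\}^n$ set
$F(x):=g_1^{x_1}\cdots g_n^{x_n}$. Direct multiplication shows that
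$F(x)=(\phi(x),x)$, where
\begin{equation}\label{Eflow}
\phi_i(x)=x_i\,\delta_y\quad\text{with}\quad
y=(x_1,\dots,x_{i-1},\min(x_i,0),0,\dots,0).
\end{equation}

\noindent\textbf{Step 2: The metric.}
For $x\in\{0,\pm1\}^n$, define the integers $E_l(x)$ and the weight
$\omega(x)$ by
\[ E_l(x):=\sum_{A\subset B_l,\ |A|=s}\ \prod_{i\in A}x_i,\qquad
\omega(x):=1+\frac1{mR}\sum_{l=1}^m|E_l(x)|. \]
For $g\in\G$, consider all representations
\begin{equation}\label{Erep}
g=\prod_{j=1}^kh_jF(x^j)^{\theta_j}h_j^{-1},\qquad
h_j\in\G,\quad x^j\in\{0,\pm1\}^n,\quad\theta_j=\pm1.
\end{equation}
Let $|g|$ be the smaller of $m$ and the infimum of $\sum_j\omega(x^j)$
over these representations. This function is subadditive, invariant under
inversion and conjugation, and at least $1$ off the identity. So
$d(g,g'):=|g^{-1}g'|$ makes $\G$ a metric group.

Let $\eps^{(i)}:=(\eps_1,\dots,\eps_i,0,\dots,0)$, so that
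$|S_i|\le\omega(\eps^{(i)})$. For each $l$, the sequence
$E_l(\eps^{(i)})$ is a martingale in $i$, and $\E[E_l(\eps)^2]=R^2$.
Doob's inequality gives $\E\max_i|E_l(\eps^{(i)})|\le2R$. Hence
$\E[U_n]\le3$.\medskip

\noindent\textbf{Step 3: The length of $F(\mathbf 1)$.}
Take a representation \eqref{Erep} of $g=F(\mathbf 1)$. If $k>m/4$, its
total weight exceeds $\lambda/4$. So suppose $k\le m/4$. Let $W\subset V$
be spanned by the $x^j$ and the $V$-components of the $h_j$. Then
$\dim W\le m/2$, and every element appearing in \eqref{Erep} lies in the
subgroup $M^n\rtimes W$.

Let $W_l$ be the space of vectors in $W$ supported in
$B_1\cup\dots\cup B_l$, so that $0=W_0\subset\dots\subset W_m=W$. At least
$m/2$ indices $l\ge1$ satisfy $W_l=W_{l-1}$. Fix one of them. A vector of
$W$ that vanishes beyond $B_l$ then also vanishes on $B_l$. So for each
$i\in B_l$ there is a linear form $\ell_i$, involving only coordinates
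beyond $B_l$, such that $y_i-\ell_i(y)$ vanishes on $W$.

Given $i_1<\dots<i_s$ in $B_l$, set
\[ P(y):=\prod_{r=1}^{s-1}\bigl(y_{i_r}-\ell_{i_r}(y)\bigr),\qquad
\chi(\phi,v):=\phi_{i_s}(P). \]
The polynomial $P$ is invariant under translation by $W$. Hence $\chi$ is
a homomorphism from $M^n\rtimes W$ to $(\mathbb F_p,+)$. By \eqref{Eflow},
$\chi(F(x))=x_{i_1}\cdots x_{i_s}$. Apply $\chi$ to \eqref{Erep} and sum
over all choices of $i_1<\dots<i_s$, to obtain
\[ R^2=\sum_{j=1}^k\theta_jE_l(x^j). \]
This holds first modulo $p$, and then in $\Z$ by the choice of $p$. Thus
$\sum_j|E_l(x^j)|\ge R^2$ for at least $m/2$ values of $l$. It follows
that $\sum_j\omega(x^j)\ge R/2\ge\lambda/2$.

We conclude that $|F(\mathbf 1)|\ge\lambda/4$. Since
$\PP(\eps=\mathbf 1)\ge2^{-4q}$, both choices of $Y$ satisfy
$\E[Y^q]^{1/q}\ge\lambda/64$ and $0<\E[Y]\le3$.
\end{proof}

Finally, we pass to infinite products.

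\begin{proof}[Proof of Theorem~\ref{Tint}]
For (1), choose $t>0$ with $\PP(U>t)\le1/8$. Apply Theorem~\ref{Tupper} to
$U_n$ and let $n\to\infty$. This gives $\PP(U>\Psi_s(q)t)\le e^{-q}$ for
all $q\ge3$. If $\beta<1+2/s$, then $(\Psi_s(q)t)^\beta=o(q)$, and so
$\E\exp(U^\beta)<\infty$.

For (2), use the growth of $\psi$ to choose, for each $r\ge1$, a number
$q_r\ge s$ such that
\[ \psi(t_r)\ge4q_r+r,\qquad\text{where }
t_r:=2^{-r-2}(q_r/s)^{s/(s+2)}. \]
Let $\G^{(r)}$ be the group given by Theorem~\ref{Tlower} for $q=q_r$.
Let $\G$ be the group of sequences $h=(h_r)\in\prod_r\G^{(r)}$ for which
$|h|:=\sum_r2^{-r}|h_r|$ is finite. This is a complete separable metric
group of class at most $s$.

List the factors from $\G^{(1)},\G^{(2)},\dots$ one after another, and
give them independent signs. Let $U^{(r)}$ be the largest length in
$\G^{(r)}$ of a partial product of the $r$th list. Since
$\E\sum_r2^{-r}U^{(r)}\le3$, the infinite product converges almost surely
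to some $S$. With probability at least $2^{-4q_r}$, all signs in the $r$th
list equal $1$, and then $|S|\ge t_r$. Therefore
\[ \E\exp\psi(|S|)\ge2^{-4q_r}e^{4q_r+r}\ge e^r\qquad\forall r\ge1.
\qedhere \]
\end{proof}

\end{document}
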